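# The Exact Sample Exponent of Planning for Agent Dropout in Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many samples of a multi-agent Markov decision process (MDP) a planner must collect, before any agent leaves, in order to act near-optimally after random agent dropout. Each of the $N$ agents has $q$ substates, may depend arbitrarily on all the others, and survives with probability $\beta$. Removed agents are marginalized under an unknown stationary distribution. We show that the minimax number of samples is $e^{NC+o(N)}$, where $C$ is given by an optimization problem for a single agent. For noisy systems the exponent has a phase transition in $\beta$. If the behavioral dynamics are maximally noisy and $\beta$ is below the transition, preparing for almost every dropout pattern takes exponentially fewer samples than one typical post-dropout system has states. For binary agents with $\beta=1/2$, the answer is then $(4/3)^{3N/4+o(N)}\approx1.241^N$, compared with $1.414^N$ post-dropout states and $2^N$ pre-dropout states. The lower bound holds for adaptive sampling, and it is attained by importance sampling from one fixed distribution.

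## I. Introduction

A central planner (CP) that coordinates many agents must expect some of them to fail. A failure changes the dynamics of the remaining agents, and there may be no time to learn again. The CP therefore has to prepare with data from the intact system, without knowing which agents will be lost.

### A. Agent Dropout

Fiscko, Kar, and Sinopoli [1], [2] model this situation by a transition-independent MDP in which removed agents are marginalized. They note that treating the $2^N$ dropout patterns separately is wasteful. Their importance sampling (IS) method uses one dataset, containing trajectories from each of the $q^N$ states.

General results lead to the same order. Generative-model bounds are linear in the number of states [3]. Bounds for factored MDPs depend on the number of configurations of an agent's parents [4]–[6], which is again $q^N$ on a complete graph. Robustness to lost communication has been studied for known models [7]. To our knowledge, it has not been asked how many samples planning for dropout actually requires.

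### B. Main Contributions

We answer this question to first order in the exponent (Theorem 4). The exponent $C$ depends only on $q$, on $\beta$, and on a lower bound $\sigma\ge0$ for the noise under the behavioral policy. No sparsity, smoothness, or coverage assumption is made on the interactions. Theorem 1 locates the phase transition and gives closed forms.

The main tool is a sampling theorem (Theorem 3). For any bounded function of the joint state, $e^{NC+o(N)}$ random evaluations determine its marginalizations for most dropout patterns, uniformly over the states of the survivors.

The expression defining $C$ is not new. It is the achievable identification rate of Steinberg and Merhav for channels whose state is known to the encoder [8]; see also [9]. Our contribution is to show that it governs the sample complexity of planning. The simpler bound $\bar C$ below is a coverability exponent in the sense of [10].

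The proofs use the covering argument and telescoping identity of Gel'fand and Pinsker [11], change of measure as in [12], and powers of a Markov operator as in [13]. Lemma 1 uses the proximal sampler [14], [15]. It is related in spirit to low-entropy decompositions [16] and data-based initialization [17].

Sections II and III give the model. Section IV studies the exponent and proves the lower bound. Section V proves the sampling theorem, Section VI gives the planning method, and Section VII contains examples.

## II. Preliminaries

### A. Multi-Agent MDPs

The state space is $\mathcal X=\mathbb Z_q^N$, with $q\ge2$. The CP sends agent $n$ a signal $\alpha_n$ from a fixed finite set with at least $q+1$ elements. The discount factor $\gamma\in(0,1)$ is fixed.

**Assumption 1.** Transitions and rewards have the form
$$p(x'|x,\alpha)=\prod_n p_n(x_n'|x,\alpha_n),\qquad r(x,\alpha)=\sum_n r_n(x_n,\alpha_n).$$
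The $p_n$ are unknown, and the $r_n\in[0,1]$ are known. The system is ergodic under every stationary policy.

Before dropout, the system runs under a known behavioral policy $\prod_n\pi_n(\alpha_n|x)$. Its stationary distribution $\mu$ is unknown and may correlate the agents.

**Assumption 2.** For a known $\sigma\in[0,1/q]$ and all $n,c,x$,
$$\bar p_n(c|x)\triangleq\sum_a\pi_n(a|x)\,p_n(c|x,a)\ge\sigma .$$

The case $\sigma=0$ imposes no restriction.

### B. Information Notation

Logarithms are natural, $h$ is the binary entropy, and $h_q(y)=h(y)+y\log(q-1)$. We write $D$ for relative entropy and $d_2$ for the quadratic Wasserstein distance. Standard estimates for types are taken from [18].

Auxiliary variables may be passed to the limit along subsequences. Indeed, for a tuple with values in a fixed finite set, each conditional entropy given an auxiliary variable is the mean of a continuous function of the posterior law. The laws of this posterior form a weakly compact set. By Carathéodory's theorem, a limit law can be given finite support while preserving finitely many such means. We refer to this argument as *compactness*.

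## III. Problem Statement

Let $W\in\{0,1\}^N$ have independent Bernoulli$(\beta)$ entries, where $0<\beta<1$ and $W_n=1$ means that agent $n$ survives. Only survivors earn rewards. Following [1, Assumption 4], a survivor's kernel at the post-dropout state $\bar x$ is
$$p_n(c|\bar x,a,W)=\mathbb E_{x'\sim\mu}\,p_n\big(c\,\big|\,(\bar x,x'_{-W}),a\big),\tag{1}$$
where $x'_{-W}$ lists the coordinates of the removed agents. The survivors remain transition independent. A variant in which they share one draw of $x'$ also appears in [1] and is treated in Section VI-C.

A *plan* $\hat\pi=(\hat\pi_W)_W$ assigns a policy to each pattern. Its robust value and the optimal robust value are
$$V_R^{\hat\pi}(x)=\mathbb E_WV^{\hat\pi_W}(x|W),\qquad V_R^*(x)=\mathbb E_WV^*(x|W).$$

A *query* is either a draw from $p(\cdot|x,\alpha)$ at a chosen pair $(x,\alpha)$, or a draw from $\mu$. Queries may be adaptive, but all are made before $W$ is known.

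**Problem.** Find the least number $m_N(\varepsilon)$ of queries with which the CP can, for every system satisfying Assumptions 1 and 2, output with probability at least $2/3$ a plan satisfying
$$\max_x\big[V_R^*(x)-V_R^{\hat\pi}(x)\big]\le\varepsilon .$$

**Remark 1.** We do not use the identity of [1, Theorem 1] between post-dropout values and marginalized pre-dropout values, since it can fail. Let two binary agents copy each other with a small error probability, and remove the second. The first is then uniform from time 1 on. In the intact system it remains correlated with its initial substate at every even time.

## IV. The Dropout Exponent

Write a post-dropout state as a word $s$ over $\mathcal S=\mathbb Z_q\cup\{*\}$, where $*$ marks a removed agent. Its pattern $w(s)$ has entries $\mathbf 1[s_n\ne*]$. Let
$$\rho=(1-(q-1)\sigma,\ \sigma,\dots,\sigma),$$
a law on $\mathbb Z_q$. The *dropout channel* $K$ from $\mathcal S$ to $\mathbb Z_q$ keeps every symbol of $\mathbb Z_q$ and replaces $*$ by a draw from $\rho$. Channels act on words letter by letter, independently, and $Kg(s)=\sum_zK(z|s)g(z)$.

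**Definition 1.** A Markov chain $U-S-Z$ of finite-valued variables is *admissible* if $P(S=*)=1-\beta$ and $Z\sim K(\cdot|S)$. With $W=w(S)$, define
$$C=\max\{I(U;Z):\ U-S-Z\text{ admissible},\ I(U;W)\le I(U;Z)\}.$$

The maximum is attained by compactness. Without the information constraint, it equals
$$\bar C=\max I(S;Z)=h_q\big(\min\{\beta+(1-\beta)(q-1)\sigma,\ 1-\tfrac1q\}\big)-(1-\beta)h_q((q-1)\sigma),$$
because the law of $Z$ can be any law that dominates $(1-\beta)\rho$.

### A. Value of the Exponent

**Theorem 1 (Phase Transition).**

(a) We have $0<C\le\bar C$, and $C=\bar C$ if and only if $h(\beta)\le\bar C$.

(b) Let $\sigma=1/q$, so that $\bar C=\beta\log q$, and suppose $h(\beta)>\beta\log q$. Then
$$C=\log q-\frac{1-\beta}{1-b}\,h_q\big((1-b)(1-\tfrac1q)\big)=h(\beta)-\frac{1-\beta}{1-b}\,h(b),\tag{2}$$
where $b\in(0,\beta)$ solves the second equality. As $\beta\to0$, $C\sim(q-1)\beta^2/2$.

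*Proof.* (a) Take $U$ uniform on $\mathbb Z_q$ and independent of $W$, with $S=U$ when $W=1$. Then $I(U;Z)>0=I(U;W)$, so $C>0$. Data processing gives $C\le\bar C$. If $h(\beta)\le\bar C$, which always holds for $\sigma=0$, the choice $U=S$ gives equality.

Conversely, let $\sigma>0$ and $C=\bar C$. Then $I(S;Z|U)=0$ at the optimum. The rows of $K$ are distinct, so $U$ determines $S$. Hence $h(\beta)=I(U;W)\le\bar C$.

(b) Put $d(y)=\log q-h_q((1-y)(1-1/q))$. Let $U=(A,B)$, where $A$ is uniform on $\mathbb Z_q$ and $B\in\{b,1\}$ is independent of $A$ with mean $\beta$. Let $S=A$ with probability $B$, and $S=*$ otherwise. Then
$$I(U;Z)=\mathbb Ed(B),\qquad I(U;W)=h(\beta)-\mathbb Eh(B).$$
These are the two expressions in (2). Their difference is negative at $b=0$ and positive at $b=\beta$, so a solution $b$ exists.

For optimality, set
$$\lambda=\frac{\log(q/(1+(q-1)b))}{\log(1/b)}\in(0,1),\qquad\Phi=d+\lambda h.$$
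The tangent $\ell$ to $\Phi$ at $b$ satisfies $\ell(1)=\Phi(1)$. The sign of $\Phi''(y)$ is that of $\frac{(q-1)y}{1+(q-1)y}-\lambda$, so $\Phi$ is first concave and then convex. Therefore $b$ lies in the concave part, and $\Phi\le\ell$ on $[0,1]$.

For any feasible $U$, put $B'=P(W=1|U)$. Concavity of entropy gives $I(U;Z)\le\mathbb Ed(B')$. Thus
$$(1-\lambda)I(U;Z)\le I(U;Z)-\lambda I(U;W)\le\mathbb E\Phi(B')-\lambda h(\beta)\le\ell(\beta)-\lambda h(\beta).$$
The variable constructed above gives equality throughout.

Finally, let $t=P(B=1)$. We have $d(\beta)\le C\le d(\beta)+t\log q$ and $t\log(1/\beta)\le I(U;W)=C$. Hence $C\sim d(\beta)\sim(q-1)\beta^2/2$. ∎

### B. Lower Bound

**Theorem 2 (Necessary Samples).** If $\varepsilon_N=o(N)$, then $\liminf N^{-1}\log m_N(\varepsilon_N)\ge C$.

*Proof.* Choose $L\to\infty$ with $L=o(N)$ and $\varepsilon_N=o(L)$. Call $L$ agents *earners* and the other $N'=N-L$ agents *writers*. Fix a function $f:\mathbb Z_q^{N'}\to\{0,1\}$ of the writers' substates. Identify $q$ signals with $\mathbb Z_q$ and call the others idle. The system is as follows.

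- An idle agent draws its next substate from $\rho$.
- A writer given signal $a\in\mathbb Z_q$ moves to $a$.
- A non-idle earner moves to $1$ if $f=1$, and otherwise draws from $\rho$.
- An earner receives reward $\mathbf 1[x_n=1]$, and a writer receives $0$.

The behavioral policy idles every agent, so $\mu=\rho^{\otimes N}$. To ensure ergodicity, mix each kernel with the uniform law with weight $e^{-\sqrt N}$. This preserves Assumption 2, leaves $\mu$ independent of $f$, and changes all values by $o(1)$. We ignore it below.

*Choice of $f$.* Fix $\delta>0$. Time sharing with the first example in the proof of Theorem 1 gives an admissible chain with
$$I_Z\triangleq I(U;Z)>C-\delta,\qquad I_W\triangleq I(U;W)<I_Z.$$
Among admissible chains with this law of $(U,Z)$, take one that minimizes $I_W$. Fix $0<\theta<\min\{\delta,(I_Z-I_W)/3\}$.

Let $\mathcal U$ be a type class of length $N'$ whose type tends to the law of $U$. Make each $u\in\mathcal U$ a *codeword* independently with probability $e^{N'(I_W+\theta)}/|\mathcal U|$. Let $D_u$ be the set of $z$ whose joint type with $u$ is within $\zeta$ of the law of $(U,Z)$. Let $f$ be the indicator of the union of the $D_u$ over all codewords.

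In the next three facts, words and patterns refer to the writers. They hold for sufficiently small $\zeta$, and then sufficiently small $\kappa>0$.

1. Each $z$ lies in $D_u$ for at most a fraction $e^{-N'(I_Z-\theta)}$ of $\mathcal U$. The expected number of codewords covering $z$ is therefore at most $a_N=e^{-N'(I_Z-I_W-2\theta)}$.

2. With probability $1-o(1)$ over $f$ and $W$, some word $s$ with pattern $W$ has $Kf(s)\ge1/2$. Indeed, a typical $W$ is jointly typical with a fraction $e^{-N'I_W-o(N)}$ of $\mathcal U$, and hence with some codeword $u$. Choosing $s$ jointly typical with $u$ gives $K(D_u|s)\to1$.

3. Call $u$ *useful* for $W$ if the survivor fraction is within $\zeta$ of $\beta$ and $K(D_u|s)>e^{-\kappa N}$ for some $s$ with pattern $W$. A fixed $u$ is useful with probability at most $e^{-N'(I_W-\theta)}$. Indeed, by Hoeffding's inequality, the joint type of $(u,s)$ must induce a law within $2\zeta$ of that of $(U,Z)$. By minimality of $I_W$ and continuity, the empirical mutual information of $u$ and $W$ is then at least $I_W-\theta/2$.

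For fixed $s$, sum $K(D_u|s)$ over the codewords for which it is at most $e^{-\kappa N}$. The summands are independent, and the mean of the sum is at most $a_N$. By Chernoff's bound and a union bound, with probability $1-o(1)$ this sum is at most $N^{-3}$ for every $s$.

*Information available to the CP.* Suppose the CP makes $m\le e^{N'(I_Z-4\theta)}$ queries. Strengthen each transition query so that it reveals every codeword covering the queried point. At most $ma_N$ codewords are revealed in expectation. By fact 3, with probability $1-o(1)$ none of them is useful for $W$.

Given the transcript, the unexamined elements of $\mathcal U$ are still independent. Let $s$ be any word with pattern $W$ chosen from the transcript, $W$, and independent randomness. Unrevealed codewords contribute at most $a_N$ to $Kf(s)$ in expectation. Consequently,
$$Kf(s)\le2N^{-3}\quad\text{with probability }1-o(1).\tag{3}$$

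*Values.* Fix an initial state. Let $V_R^0$ be the robust value when $f\equiv0$. It does not depend on the plan, and every plan has value at least $V_R^0$ for every $f$. By fact 2, steering the writers to a good word gives $V_R^*-V_R^0\ge\beta\gamma^2L/8$ with probability $1-o(1)$.

Now run the CP's plan in the system with $f\equiv0$, and let $s_t$ be the writers' word at time $t$. Each $s_t$ satisfies (3). The true system can be coupled to this one so that they first separate after time $t$ with conditional probability at most $L\,Kf(s_t)$. Over any fixed horizon they therefore agree with probability $1-o(1)$. Discounting gives $\mathbb E[V_R^{\hat\pi}-V_R^0]=o(L)$.

The loss thus exceeds $\varepsilon_N$ with probability $1-o(1)$, so the CP fails for some $f$. Let $\delta\to0$. ∎

## V. Sampling Theorem

Let $\nu$ be the law on $\mathcal X$ obtained by choosing a type uniformly and then a uniform state of that type. Then
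$$-\log\nu(z)=NH(\operatorname{type}z)+O(\log N).\tag{4}$$
For $g:\mathcal X\to[-1,1]$, define
$$\|g\|_R=\mathbb E_W\max_{s:\,w(s)=W}|Kg(s)|.$$
The maximum is needed because the CP can steer the survivors after seeing $W$.

**Theorem 3 (Test Measures).** For every $\delta>0$ and all large $N$, there is a family $\mathcal T_N$ of sub-probability measures on $\mathcal X$ with the following properties.

(i) $\log|\mathcal T_N|\le e^{o(N)}$, and $\chi\le e^{N(C+\delta)}\nu$ for every $\chi\in\mathcal T_N$.

(ii) If $g:\mathcal X\to[-1,1]$ satisfies $|\chi(g)|\le e^{-\delta N}$ for all $\chi\in\mathcal T_N$, then $\|g\|_R\le e^{-\sqrt N}$.

The proof uses three lemmas. The first two produce a short list of distributions, one of which detects any $g$ with large $\|g\|_R$. The third shows that a Markov chain attached to each distribution spreads out enough to be sampled from $\nu$.

### A. Saturated Distributions

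Fix $\eta\in(0,1)$. For a single letter, let $Y=S$ with probability $\eta$ and $Y=Z$ otherwise. The value of $Y$ includes a flag recording which case occurred, so its alphabet $\mathcal Y$ has $2q+1$ symbols. We identify $\mathcal Y$ with $\{0,\dots,2q\}$. The channel $K$ factors as $K_1$ from $S$ to $Y$, followed by $K_2$ from $Y$ to $Z$.

Write $H_t$ and $I_t$ for single-letter quantities when $S$ has law $t$. With $\omega=h(\eta)+2\eta\log(q+1)$,
$$H_t(Z|Y)=\eta H_t(Z|S),\quad I_t(S;Y)\le I_t(S;Z)+\omega,\quad H_t(Z|Y)+H_t(Y|Z)\le\omega.\tag{5}$$

**Definition 2.** A law $R$ on $\mathcal S^N\times\mathcal Y^N$ is *$\epsilon$-saturated* if $w$ is injective on the support of $S$ and the following holds for some $t$ with $|t(*)-(1-\beta)|\le\epsilon$. For all $(s,y)$ and $(s',y')$ in the support of $R$:

- (S1) the joint type of $(s,y)$ is within $\epsilon$ of $t\times K_1$;
- (S2) $R(y|s)\le e^{-N(H_t(Y|S)-\epsilon)}$;
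- (S3) $R(s|y)\le e^{-N(h(\beta)-I_t(S;Y)-\epsilon)}$;
- (S4) $R(y)\le e^{\epsilon N}R(y')$.

**Lemma 1 (Pieces with Short Descriptions).** For every $\epsilon\in(0,1)$ there is a constant $c$ and, for all large $N$, a family $\mathcal G_N$ of at most $\exp(N^c)$ laws on $\mathbb R^N$ with the following property.

Let $P_0$ be a law of words $(S,Y)$ with $P_0(y|s)=K_1(y|s)$. Let $P=P_0(\cdot|\mathcal E)$, where $P_0(\mathcal E)\ge e^{-N^{2/3}}$. Then there is a law $Q$ of $(S,Y,U)$, with $(S,Y)$ in the support of $P$ and $Q(s|y,u)=P(s|y)$, such that
$$\mathbb E_QD\big(Q_{Y|S,U}\,\|\,K_1(\cdot|S)\big)\le\epsilon N,\qquad\mathbb E_Q\min_{\Gamma\in\mathcal G_N}d_2^2(Q_{Y|U},\Gamma)\le\epsilon N.\tag{6}$$

*Proof.* Put $b=10/\sqrt\epsilon$ and $B=2qb$. The constant $\zeta\in(0,1/2)$ is chosen in Step 3. Extend $P_0$ and $P$ by $X=bY+G$, where $G$ is an independent standard Gaussian vector.

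*Step 1: smoothing.* Under $P$, the density of $X$ relative to the standard Gaussian is $e^\psi$, where
$$\psi(x)=\log\mathbb E_P\,e^{b\langle x,Y\rangle-b^2|Y|^2/2}.$$
This function is convex, and $|\nabla\psi|\le B\sqrt N$. Consider its Moreau envelope
$$\psi_\lambda(x)=\min_{x'}\Big\{\psi(x')+\frac{|x-x'|^2}{2\lambda}\Big\}=\max_v\Big\{\langle v,x\rangle-\psi^*(v)-\frac{\lambda|v|^2}2\Big\}.$$
It is convex in $x$, with a $(1/\lambda)$-Lipschitz gradient of norm at most $B\sqrt N$. It is also convex in $\lambda$, with derivative $-|\nabla\psi_\lambda|^2/2$.

Let $F(\lambda)=\log\mathbb Ee^{\psi_\lambda(G)}$, and let $Q$ be $P$ reweighted by $e^{\psi_\lambda(X)-\psi(X)-F(\lambda)}$. Convexity gives $\psi_\lambda-\psi\le\lambda\,\partial_\lambda\psi_\lambda$, so
$$D(Q\|P)\le\lambda F'(\lambda)-F(\lambda)=\lambda^2\,(F/\lambda)'.$$
Also $-B^2N/2\le F/\lambda\le0$. Integrating $(F/\lambda)'$ shows that some $\lambda\in[e^{-B^2/\zeta},1]$ has $D(Q\|P)\le\zeta\lambda N$. Fix this $\lambda$. For large $N$,
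$$D(Q\|P_0)\le2\zeta\lambda N,\qquad\mathbb E_Q|G|^2\le6N.\tag{7}$$
The second bound follows from the variational formula for relative entropy and $\mathbb E_{P_0}e^{|G|^2/4}=2^{N/2}$.

*Step 2: choice of $U$.* Start a Markov chain at $X_0=X$. Each step adds Gaussian noise of variance $\lambda$ and then resamples from the posterior under the prior $Q_X$. This chain is stationary and reversible.

Let $X'$ be a fresh noisy copy of $X$, and put $a_j=I(X_0;X_j)$. The Gaussian channel bound gives $a_1\le I(X;X')=O(N)$. Hence some $j\ge1$, bounded by a constant, has $a_j-a_{j+1}\le\zeta\lambda N$. Set $U=X_j$. Resampling from $X'$ extends the chain one step backward, so $I(U;X')\ge a_{j+1}$. Thus
$$I(U;X|X')\le\zeta\lambda N.\tag{8}$$
Both $U$ and the reweighting depend on $(S,Y)$ only through $X$. Therefore $Q(s|y,u)=P(s|y)$.

*Step 3: the first bound in (6).* Under $P_0$ and given $S$, the coordinates of $X$ are independent. Each is a standard Gaussian plus an independent variable in $[0,B]$. By [19, Theorem 1.3] and tensorization, this law satisfies a log-Sobolev inequality: relative entropy is at most $\kappa/2$ times relative Fisher information, with $\kappa$ depending only on $B$.

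For such a reference law, adding Gaussian noise of variance $\lambda$ to both arguments multiplies relative entropy by at most $\kappa/(\kappa+\lambda)$ [15, proof of Theorem 3]. Put $\Delta=\mathbb ED(Q_{X|S,U}\|P_{0,X|S})$, which is finite. The chain rule, (7), and (8) give
$$\frac{\lambda}{\kappa+\lambda}\Delta\le\mathbb ED(Q_{X|X',S,U}\|P_{0,X|X',S})\le I(U;X|X')+D(Q\|P_0)\le3\zeta\lambda N.$$
Since $Q_{Y|X,S,U}=Q_{Y|X,S}$, the first quantity in (6) is at most $\Delta+D(Q\|P_0)\le(3\kappa+5)\zeta N$. Take $\zeta=\epsilon/(3\kappa+5)$.

*Step 4: the second bound in (6).* The posterior of $X$ given $X'=x'$ has potential
$$|x|^2/2+|x-x'|^2/(2\lambda)-\psi_\lambda(x).$$
This potential is $1$-strongly convex, and its gradient is $\Lambda_0$-Lipschitz with $\Lambda_0=1+1/\lambda$. Its minimizer is within $B\sqrt N$ of $x'/(1+\lambda)$.

Run $\ell$ steps of the unadjusted Langevin algorithm from $x'/(1+\lambda)$, with step size $\tau\le2/(1+\Lambda_0)$. By [20, Theorem 1 and (7)], the $d_2$-error is at most
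$$\big((1-\tau)^\ell\sqrt{B^2+1}+1.65\,\Lambda_0\sqrt\tau\big)\sqrt N .$$
Each gradient step is a $(1-\tau)$-contraction in $x$ and is $(\tau/\lambda)$-Lipschitz in $x'$. The output is therefore $(1/\lambda)$-Lipschitz in $x'$, for every $\tau$ and $\ell$.

By reversibility, $Q_{X|U=u}$ is the $j$-step law started from $u$. Replace each resampling step by the Langevin approximation. Earlier errors grow by at most $1/\lambda$ per step, so suitable constants $\tau,\ell$ make the total error at most $\sqrt N$. The approximation has the form $\Psi_u(G')$. Here $G'$ is standard Gaussian in a fixed dimension $O(N)$, and $\Psi_u$ is $\Lambda$-Lipschitz for a constant $\Lambda$.

The Jacobian of $\Psi_u$ has squared Frobenius norm at most $\Lambda^2N$. Truncating its Hermite expansion at degree $\lceil\Lambda^2\rceil$ therefore costs at most $\sqrt N$ in $L^2$. The polynomial maps of this degree form a space of dimension $N^{O(1)}$. Take a $\sqrt N$-net of its $L^2$-ball of radius $B\sqrt N$, and let $\mathcal G_N$ consist of the laws of $\Pi(G')/b$ for $\Pi$ in the net.

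Put $e_u^2=\mathbb E_Q[|G|^2\mid U=u]$. The law of the truncated map is within $e_u+2\sqrt N$ of the conditional law of $bY$. Since $|bY|\le B\sqrt N$, projection onto the ball moves the map by at most this amount. Hence
$$\min_\Gamma d_2(Q_{Y|U=u},\Gamma)\le(2e_u+5\sqrt N)/b .$$
By (7), the mean square is at most $100N/b^2=\epsilon N$. ∎

**Lemma 2 (Detection).** There are $\epsilon_N\to0$ and families $\mathcal R_N$ of $\epsilon_N$-saturated laws, with $\log|\mathcal R_N|\le e^{o(N)}$, such that the following holds for large $N$. If $g:\mathcal X\to[-1,1]$ and $\|g\|_R>e^{-\sqrt N}$, then some $R\in\mathcal R_N$ satisfies
$$\mathbb E_R\,(K_2g(Y))^2\ge e^{-\epsilon_NN}.$$

*Proof.* Let $\epsilon\to0$ slowly enough that Lemma 1 applies, $\epsilon\ge N^{-1/10}$, and $\log|\mathcal G_N|\le e^{\sqrt N}$. All error terms below are uniform in $g$.

Put $\tau=e^{-\sqrt N}/4$. With probability at least $2\tau$, some word with pattern $W$ has $|Kg|\ge2\tau$. Choose one such word per pattern, and discard patterns whose survivor fraction differs from $\beta$ by more than $N^{-1/10}$. Apply the pigeonhole principle to signs and types, replacing $g$ by $-g$ if necessary. This leaves $e^{Nh(\beta)-o(N)}$ words of one type $t$, with distinct patterns and with $Kg\ge2\tau$.

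Let $P_0$ make $S$ uniform on these words, with $Y\sim K_1(\cdot|S)$. The set $A=\{y:K_2g(y)\ge\tau\}$ has probability at least $\tau$. Call $(S,Y)$ typical if its joint type is within $N^{-1/10}$ of $t\times K_1$. Let $\mathcal E$ be the event that

- $Y\in A$;
- $(S,Y)$ is typical and $P_0(\text{typical}\mid Y)\ge1/2$;
- $P_0(Y)\ge e^{-N^{4/5}}(tK_1)^{\otimes N}(Y)$.

The last two conditions fail with probability $e^{-\Omega(N^{4/5})}$, so $P_0(\mathcal E)\ge\tau/2$. On $\mathcal E$ we have $K_1(y|s)=e^{-NH_t(Y|S)+o(N)}$ and $P_0(y)\ge e^{-NH_t(Y)-o(N)}$. By Bayes' rule, $P=P_0(\cdot|\mathcal E)$ satisfies (S3) with error $o(1)$.

Apply Lemma 1, and fix $u$ for which both conditional quantities in (6) are at most $3\epsilon N$. Write $Q^g$ for the law of $(S,Y)$ given $U=u$, and $\Gamma^g$ for the member of $\mathcal G_N$ nearest to its $Y$-marginal. The law $Q^g$ satisfies (S1) and (S3) and is supported on $Y\in A$.

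The positive part of a log-likelihood ratio has mean at most the relative entropy plus one. Hence, with $Q^g$-probability $1-o(1)$,
$$Q^g(y|s)\le e^{\sqrt\epsilon N}K_1(y|s).$$
Sort these pairs by $-\log Q^g(y)$ into intervals of length $\epsilon^{1/4}N$. Values above $N\log(2|\mathcal Y|)$ have total probability at most $2^{-N}$. Some class therefore has probability $p=\Omega(\epsilon^{1/4})$.

Within this class, repeatedly delete any word $s$ or $y$, together with its pairs, whose remaining mass is less than $p/4$ times its mass under $Q^g$. At most $p/2$ is deleted in total. Let $R^g$ be $Q^g$ conditioned on the remaining pairs. Then $R^g\le(2/p)Q^g$. Conditional probabilities and ratios of $Y$-marginals grow by a factor of at most $4/p$, so $R^g$ is $o(1)$-saturated.

For each $\Gamma$ that occurs as some $\Gamma^g$, fix one such function $g_\Gamma$. Modify $R^{g_\Gamma}$ by moving $Y$ to a uniform point of the Hamming ball of radius $\sqrt\epsilon N$ around it. This kernel is doubly stochastic, and the ball has $e^{o(N)}$ points, so the resulting law is still $o(1)$-saturated. These laws form $\mathcal R_N$.

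Now suppose $\Gamma^g=\Gamma$. The $Y$-marginals of $Q^g$ and $Q^{g_\Gamma}$ have squared $d_2$-distance at most $12\epsilon N$. Under $R^{g_\Gamma}$, the mean Hamming distance from $Y$ to the set $A$ defined by $g$ is thus at most $24\epsilon N/p=o(\sqrt\epsilon N)$. The ball meets $A$ with probability at least $1/2$, so the modified law gives $A$ mass $e^{-o(N)}$. Since $\tau=e^{-o(N)}$, the claim follows. ∎

### B. Spreading

Given $R$, form the stationary chain $Y_0,Z_0,Y_1,Z_1,\dots$ as follows. Draw $Y_0\sim R_Y$ and $Z_j\sim K_2(\cdot|Y_j)$, and draw $Y_{j+1}$ from the posterior given $Z_j$. Let $M_R$ be the transition matrix of $(Z_j)$.

**Lemma 3 (Spreading).** For every $\delta>0$ there are $\eta$ and $k$ such that every sequence of $o(1)$-saturated laws satisfies
$$P\big(M_R^k(Z_0,Z_k)>e^{N(C+\delta)}\nu(Z_k)\big)\le e^{-\Omega(N)}.\tag{9}$$

*Proof.* By compactness, there is $\theta>0$ with the following property. For every single-letter triple with $P(S=*)=1-\beta$ and $Z\sim K(\cdot|S)$,
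$$I(U;Z|S)\le\theta,\quad I(U;W)\le I(U;Z)+\theta\quad\Longrightarrow\quad I(U;Z)<C+\delta/2.\tag{10}$$
Choose $\eta$ with $\omega\le\min\{\theta,\delta/2\}$, and then $k\ge(\log q)/(\eta\theta)$.

Suppose the event in (9) has probability $e^{-o(N)}$ along a subsequence. We may assume that the laws $t$ in Definition 2 converge, and we denote the limit by $t$. Attach $S_j\sim R(\cdot|Y_j)$ to each $Y_j$. Both $(S_j,Y_j,Z_j)$ and $(S_{j+1},Y_{j+1},Z_j)$ have law $R\times K_2$.

Condition the whole path on the event in (9). From now on, entropies and expectations refer to the conditioned law, and $P$ denotes the original law. The conditioned law has density $e^{o(N)}$ relative to $P$, which has two consequences.

First, $H(A|B)=-\mathbb E\log P(A|B)+o(N)$ for all path variables $A,B$. Pointwise probability bounds therefore give entropy bounds, and conditional independences persist up to $o(N)$.

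Second, the joint types of the triples above still converge in probability to $t\times K_1\times K_2$, since fixed deviations are exponentially unlikely under $P$. By subadditivity, each conditional entropy within a triple is at most $N$ times its single-letter value, plus $o(N)$.

Choose $j<k$ with $I(Z_0;Z_j)-I(Z_0;Z_{j+1})\le\eta\theta N$. Write
$$(U,Z,Y,S)=(Z_0,Z_j,Y_{j+1},S_{j+1}),\qquad W=w(S).$$
Under $P$, $U-Z-Y-S$ is a Markov chain. Data processing gives $I(U;Z|Y)\le\eta\theta N+o(N)$. We claim that, up to $o(N)$,
$$\begin{aligned}
H(Z|Y,S,U)&\ge\eta N\,(H_t(Z|S)-\theta), &&\text{(a)}\\
H(Y|Z,S,U)&\ge N\,H_t(Y|Z,S), &&\text{(b)}\\
H(W|Z,U)&\ge N\,(h(\beta)-I_t(S;Y)), &&\text{(c)}\\
H(Z|U)&\le N\,(H_t(Z)-C-\delta+\omega). &&\text{(d)}
\end{aligned}$$

We omit the $o(N)$ terms in verifying these bounds.

For (a), the left side equals $H(Z|Y)-I(U;Z|Y)$, and $H(Z|Y)=\eta NH_t(Z|S)$.

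For (b), the left side equals $H(Y,Z|S)-H(Z|S)$. By (S2), the first term is at least $NH_t(Y,Z|S)$. The second is at most $NH_t(Z|S)$.

For (c), $W$ determines $S$, so the left side is at least $H(S|Y,Z,U)=H(S|Y)$. Now apply (S3).

For (d), the conditioning event and (4) give $H(Z_k|Z_0)\le N(H_t(Z)-C-\delta)$. By (S4), $H(Y_j)=H(Y_k)$, so (5) gives $H(Z_j)\le H(Z_k)+\omega N$. Combine these bounds with $I(Z_0;Z_j)\ge I(Z_0;Z_k)$.

From here on, subscripts on $S,W,Y,Z$ denote coordinates. Let $J$ be a uniform coordinate, and put $\Omega=(J,U,S,Z_{<J})$. Pass to a limit of $(\Omega,S_J,Y_J,Z_J)$ by compactness. Bound (b) gives $H(Y_J|\Omega,Z_J)\ge H_t(Y|Z,S)$ in the limit. The flag of $Y_J$ is therefore independent of $(\Omega,Z_J)$ in the limit, and
$$H(Z_J|\Omega,Y_J)=\eta H(Z_J|\Omega).$$
Before the limit, $H(Z_J|\Omega,Y_J)\ge H(Z|Y,S,U)/N$. Hence (a) yields
$$H(Z_J|\Omega)\ge H_t(Z|S)-\theta-o(1).\tag{11}$$

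Now put $U'=(J,U,Z_{<J},W_{>J})$. The pair $(U',S_J)$ is a function of $\Omega$, so (11) gives
$$I(U';Z_J|S_J)\le\theta+o(1).$$
Since $H(Z_J|U')\le H(Z|U)/N$, bound (d) gives
$$I(U';Z_J)\ge C+\delta/2-o(1).$$
Finally, telescoping $H(Z_{<n},W_{\ge n}|U)$ over $n$ gives
$$N\big[H(W_J|U')-H(Z_J|U')\big]=H(W|U)-H(Z|U)=H(W|Z,U)-H(Z|S,U).$$
By (c) and (5), the right side is at least $N(h(\beta)-H_t(Z)-\omega)-o(N)$. Thus
$$I(U';W_J)\le I(U';Z_J)+\theta+o(1).$$
A limit of $(U',S_J,Z_J)$ contradicts (10). ∎

*Proof of Theorem 3.* Take $\eta,k$ from Lemma 3 and $\mathcal R_N$ from Lemma 2. For each $R\in\mathcal R_N$ and each state $z$ of its chain, include the measure
$$\chi_{R,z}(z')=M_R^k(z,z')\,\mathbf 1\big[M_R^k(z,z')\le e^{N(C+\delta)}\nu(z')\big].$$
Property (i) is immediate.

Suppose (ii) fails for infinitely many $N$. For each such $N$, take a counterexample $g$ and the law $R$ given by Lemma 2. In $L^2$ of the stationary law, $M_R=K_2^*K_2$ is positive semidefinite, and $\|g\|_2\le1$. Jensen's inequality for the spectral measure gives
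$$\langle g,M_R^kg\rangle\ge\langle g,M_Rg\rangle^k=\big(\mathbb E_R(K_2g)^2\big)^k\ge e^{-o(N)}.$$
On the other hand, (9) gives
$$\langle g,M_R^kg\rangle\le\max_z|\chi_{R,z}(g)|+e^{-\Omega(N)}\le e^{-\Omega(N)}.$$
This is a contradiction. ∎

## VI. Planning from Pre-Dropout Samples

### A. Method

Assumption 2 allows us to write $\bar p_n(\cdot|x)=\lambda_n(\cdot|x)*\rho$, a convolution on $\mathbb Z_q$. Here $\lambda_n=(\bar p_n-\sigma)/(1-q\sigma)$, with $\lambda_n=\delta_0$ if $\sigma=1/q$. Draw $x\sim\mu$ and then a *center* $\Xi\sim\prod_n\lambda_n(\cdot|x)$. By stationarity, $\mu$ is the law of $\Xi$ plus independent noise from $\rho^{\otimes N}$.

For $f=p_n(c|\cdot,a)$, put $f_\xi(z)=f(z+\xi)$. With the convention $*-c=*$, the entry (1) at the word $s$ equals
$$\mathbb E_\Xi\,Kf_\Xi(s-\Xi).\tag{12}$$

Fix $\delta>0$, and put $\tau=N^{-4}$. The CP proceeds as follows.

1. Generate $N^{10}$ independent centers $\Xi_l$ from a law within total variation $\tau$ of the law of $\Xi$. Each needs one draw $x\sim\mu$ and polynomially many queries to estimate the $\bar p_n(\cdot|x)$.

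2. For each $f=p_n(c|\cdot,a)$, define $\tilde f(z)$ as the empirical frequency in $N^{10}$ queries at $z$ with every signal equal to $a$. Generate an entry of this table only when it is needed.

3. Draw $m=\lceil e^{N(C+4\delta)}\rceil$ independent points $z_i\sim\nu$. For every $F=\tilde f_{\Xi_l}$ and $\chi\in\mathcal T_N$, form the IS estimate
$$\hat\chi(F)=\frac1m\sum_{i=1}^m\frac{\chi(z_i)}{\nu(z_i)}F(z_i).\tag{13}$$
Choose any $\hat F:\mathcal X\to[0,1]$ with $|\chi(\hat F)-\hat\chi(F)|\le\frac12e^{-\delta N}$ for all $\chi$.

4. Estimate (12) by averaging $K\hat F(s-\Xi_l)$ over $l$. Replace each estimated row by a nearest probability vector in $\ell_1$. For each $W$, output an optimal policy of the estimated system.

### B. Performance

**Theorem 4 (Exact Sample Exponent).** If $1/N\le\varepsilon_N=o(N)$, then
$$\lim_{N\to\infty}\frac1N\log m_N(\varepsilon_N)=C.$$

*Proof.* The lower bound is Theorem 2. The method uses $N^{O(1)}e^{N(C+4\delta)}$ queries, so it remains to show that it succeeds.

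By Hoeffding's inequality and a union bound over $e^{O(N)}$ entries, two statements hold with probability $1-o(1)$. Every table $\tilde f$ is uniformly within $\tau$ of $f$. For every $f$ and $s$, replacing the expectation in (12) by the average over the centers changes it by at most $2\tau$.

Condition on the tables and centers. The summands in (13) lie in $[0,e^{N(C+\delta)}]$ and have mean $\chi(F)\le1$. Bernstein's inequality gives
$$P\big(|\hat\chi(F)-\chi(F)|>\tfrac12e^{-\delta N}\big)\le2\exp(-\Omega(e^{\delta N})).$$
By Theorem 3(i), all estimates are accurate simultaneously with probability $1-o(1)$. In that case $\hat F$ exists, since $F$ itself qualifies. Moreover, $|\chi(F-\hat F)|\le e^{-\delta N}$ for all $\chi$, so Theorem 3(ii) gives $\|F-\hat F\|_R\le e^{-\sqrt N}$.

Subtracting a center does not change the pattern of a word. Therefore the total model error
$$e(W)=\sum_{n,a,c}\max_{\bar x}\big|\hat p_n(c|\bar x,a,W)-p_n(c|\bar x,a,W)\big|$$
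satisfies $\mathbb E_We(W)=O(N\tau)$.

The true and estimated joint kernels differ by at most $e(W)$ in total variation, and values lie in $[0,N/(1-\gamma)]$. By contraction of the Bellman operator, the two values of any policy differ by at most $Ne(W)/(1-\gamma)^2$. Hence, for every $x$ and all large $N$,
$$V_R^*(x)-V_R^{\hat\pi}(x)\le\frac{2N\,\mathbb E_We(W)}{(1-\gamma)^2}=O(N^{-2})\le\varepsilon_N.$$
Let $\delta\to0$. ∎

### C. Shared Marginalization

**Theorem 5 (Shared Draws).** Suppose instead that all survivors use the same draw $x'\sim\mu$ at each step. If $1/N\le\varepsilon_N=o(N)$, every limit point of $N^{-1}\log m_N(\varepsilon_N)$ lies in $[C,\bar C]$. The exponent is therefore again $C$ whenever $h(\beta)\le\bar C$, which includes every $\beta$ when $\sigma=0$.

*Proof.* The proof of Theorem 2 applies without change.

For the upper bound, ignore patterns whose survivor fraction differs from $\beta$ by more than $N^{-1/4}$. They have probability $e^{-\Omega(\sqrt N)}$. For every remaining word $s$, (4) and Hoeffding's inequality give $K(z|s)\le e^{N(\bar C+\delta)}\nu(z)$ outside a set of exponentially small $K(\cdot|s)$-mass. Use these truncated rows as the measures in (13), with $m=\lceil e^{N(\bar C+4\delta)}\rceil$. This estimates every $KF(s)$ with exponentially small error, for any $e^{O(N)}$ polynomially bounded functions $F$ fixed in advance.

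Run $O(\log N)$ rounds of value iteration, drawing fresh centers and fresh points $z_i$ in each round. Given the current value functions $V$, a round needs only the functions
$$z\mapsto\mathbb E\big[V(x'|W)\mid z+\Xi_l,\alpha\big],$$
indexed by $(W,\alpha,l)$ and computed from the empirical tables. There are $e^{O(N)}$ of them. The preceding estimate, together with Hoeffding's inequality for the centers and tables, makes every Bellman backup accurate to $O(N^2\tau)$. The resulting greedy policies lose $O(N^{-2})$. ∎

## VII. Examples

The following values follow from Theorems 1 and 4 for binary agents. Each entry is the base of an exponential in $N$. The intact system has base $2$.

| $\beta$ | $\sigma$ | States of one typical post-dropout system | Queries, $e^C$ |
|---|---|---|---|
| 0.25 | 0 | 1.189 | 1.755 |
| 0.5 | 0 | 1.414 | 2 |
| 0.5 | 0.5 | 1.414 | 1.241 |
| 0.9 | 0.1 | 1.866 | 1.936 |
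| 0.9 | 0.5 | 1.866 | 1.866 |

For $\sigma=1/2$, the transition occurs where $h(\beta)=\beta\log2$, at $\beta\approx0.773$. Above it, the query count has the same exponent as the number of post-dropout states. Below it, the query count is exponentially smaller. At $\beta=1/2$, equation (2) is solved by $b=1/3$, which gives $C=\frac34\log\frac43$.

For $\sigma=0$ and $\beta\ge1/2$, the exponent is that of the full state space. Every $\sigma>0$ gives an exponential saving over $q^N$, since $C\le\log q-(1-\beta)H(\rho)$.

## VIII. Conclusion

Planning for random agent dropout requires $e^{NC+o(N)}$ pre-dropout queries, and this number suffices. The exponent shows how noise under the behavioral policy reduces the cost of preparing for failures, even when the interactions are arbitrary.

The results concern samples only. The test measures are not constructed efficiently, and no bound on computation is claimed. Future work can consider efficient reconstruction, unequal survival probabilities, and the exponent for shared draws when $h(\beta)>\bar C$.
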